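# Optimal Learned Bloom Filter Design: A Linear-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

Designing a learned Bloom filter (LBF) means cutting the score range of a model into $r$ regions and assigning each an integer number of hash functions, so that the false positive rate is as small as the memory allows. The best approximation ratio previously stated for this problem is $2+\epsilon$. We give a deterministic $(1+\epsilon)$-approximation for arbitrary score distributions. For fixed accuracy and optimal rate, it runs in $O(N+r\log^2 r)$ time on $N$ score segments, and a second version is a fully polynomial-time approximation scheme. The ratio is the best possible, since we prove that exact optimization is NP-hard. We also show that choosing thresholds by Kullback–Leibler divergence cannot achieve any ratio below 2. Finally, we extend the linear-time scheme to multiple backup filters and prove that the worst-case cost of sharing one filter is exactly a factor of 2.

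## 1. Introduction

A Bloom filter (BF) (Bloom, 1970) answers membership queries in little memory at the price of occasional false positives. A learned Bloom filter (LBF) (Kraska et al., 2018; Mitzenmacher, 2018) lowers this price by consulting a model that scores each query. The designer must then decide where to cut the score range and how many hash functions each region receives.

The paper *On Optimal Learned Bloom Filter Design* (Anonymous, n.d.), called OLBF below, formulates these decisions as one optimization problem. Its main theorem states a ratio of $2+\epsilon$, together with an alternative bound that has an additive error. The method selects thresholds of maximum Kullback–Leibler (KL) divergence and then rounds real-valued hash counts. The same ratio appears in earlier work where the regions are fixed (Zhong et al., 2008). These guarantees allow a filter to make twice as many errors as necessary.

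We remove this factor and determine the approximability of the problem.

- **Approximation scheme (Theorem 3.6).** Thresholds and integer hash counts can be jointly optimized to within $1+\epsilon$, in time linear in the number of score segments. There is no additive error, no cap on the hash counts, and no monotonicity assumption on the scores. The problem also admits a fully polynomial-time approximation scheme (FPTAS).
- **Lower bounds (Theorems 3.1 and 3.2).** KL-optimal thresholds can lose a factor arbitrarily close to 2, however the hash counts are chosen. Exact optimization is NP-hard for every fixed memory size.
- **Multiple filters (Theorems 4.1 and 4.2).** The ratio $1+\epsilon$ extends to designs with several backup filters. Such designs can beat the best single filter by a factor arbitrarily close to 2, and never by more than 2.

The central observation is that a small excess in the load of the filter costs only a small factor in the false positive rate (FPR). Both load and FPR may therefore be rounded. Only the number of regions has to be tracked exactly.

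Section 2 reviews background and earlier work. Sections 3 and 4 treat one and several backup filters, respectively, and Section 5 concludes. Proofs are in the Appendix.

## 2. Technical Preliminaries and Related Work

### 2.1. Standard Bloom Filter

A BF stores $n$ keys in $m\ge2$ bits by setting $k$ hashed positions per key. Put $\lambda\triangleq-n\ln(1-1/m)\ge n/m$, and call $t=\lambda k$ the *load*. A bit is set with probability $\beta=1-e^{-t}$, the *fill level*, and the customary expression for the FPR is $\beta^k$. As in OLBF, all FPRs in this paper refer to this expression.

The fill level $e^{-u}$ corresponds to the load $T(u)$, where
$$T(u)\triangleq-\ln(1-e^{-u}),\qquad h(u)\triangleq u\,T(u).$$
The function $T$ is decreasing and is its own inverse. The function $h$ strictly increases up to $u=\ln2$, where it equals $\ln^22$, and strictly decreases afterwards.

To verify the last fact, write $h=\ln\beta\ln(1-\beta)$, which is symmetric about $\beta=1/2$. Its derivative in $\beta$ has the sign of $(1-\beta)\ln(1-\beta)-\beta\ln\beta$. This expression is strictly concave on $[0,1/2]$ and vanishes at both ends.

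### 2.2. Learned Bloom Filter

In an LBF, an oracle gives every item a score in $[0,1]$. The region containing the score determines how many hash functions are used to insert or query the item. A region with no hash functions accepts every query. The regions may share one backup filter or be distributed over several.

*Table 1. Major notations.*

| Symbol | Meaning |
|---|---|
| $n,\ m$ | number of keys, number of bits |
| $N,\ r$ | number of segments, maximum number of regions |
| $a_i,\ b_i$ | key and non-key mass of segment $i$ |
| $p_j,\ q_j$ | key and non-key mass of region $j$ |
| $t(\mathbf k),\ \Phi(\mathbf k)$ | load and FPR of configuration $\mathbf k$ |
| $\Phi^*,\ \Phi_g^*$ | optimal FPR with one filter, with any number of filters |
| $\ell$ | $1+\ln(1/\Phi^*)$ |
| $C,\ D$ | $(\ln2)/\lambda$, KL divergence $\sum_jp_j\log_2(p_j/q_j)$ |

### 2.3. Prior Arts in Optimizing Learned Bloom Filter

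Item-dependent hash counts go back to the weighted BF of Bruck et al. (2006). Zhong et al. (2008) studied the resulting integer program with a prescribed maximum count and no thresholds. For $N$ objects they obtained a polynomial-time 2-approximation and an $O(N^2/\epsilon)$-time $(2+\epsilon)$-approximation. Bercea et al. (2022) pointed out that the real-valued solution can contain negative counts. They gave a choice whose space is optimal up to a constant factor under mild conditions.

Dai & Shrivastava (2020) introduced the shared and disjoint architectures considered here and tuned them heuristically. The partitioned LBF (PLBF) of Vaidya et al. (2021) uses separate filters with real-valued rates. Sato & Matsui (2023; 2024) reduced its construction time to $O(N^2r)$, and to $O(Nr\log r)$ when $a_i/b_i$ is monotone. Without monotonicity, their error bound for near-linear construction depends on the instance. Their cascaded LBF (Sato & Matsui, 2025) also optimizes the model size, which we treat as fixed.

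The closest work is OLBF, whose formulation we adopt. Besides rounding, it proposes a dynamic program for fixed thresholds, described as $(1+\epsilon)$-approximate. That program fixes $\beta=1/2$ and requires $\sum_jp_jk_j\le C$, and this restriction can itself cost a factor of 2. With one region and $C$ just below 1, it forces $k=0$ and FPR 1, whereas $k=1$ gives FPR close to $1/2$. We know of no earlier ratio below 2 for the unrestricted problem.

We use several established techniques. These are cost scaling for knapsack and constrained shortest paths (Ibarra & Kim, 1975; Hassin, 1992), approximate Pareto sets (Papadimitriou & Yannakakis, 2000), and tree-structured merging with a precision that depends on the level (Gawrychowski et al., 2018).

## 3. Optimal Learned Bloom Filter Design: the Case of Single Backup Filter

### 3.1. System Model and Problem Formulation

The score range is given as $N$ consecutive segments with masses $a_i,b_i\ge0$, where $\sum_ia_i=\sum_ib_i=1$. Thresholds lie on segment boundaries. For empirical distributions, one segment per distinct score loses nothing. Corollary 3.7 covers continuous distributions.

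Let $\mathbb N=\{0,1,\dots\}$ and $r\le N$. A *configuration* is a vector $\mathbf k\in\mathbb N^N$ with at most $r$ *runs*, that is, maximal intervals of equal entries. It specifies both the thresholds and the hash counts. With the convention $0^0=1$, the design problem is
$$\mathbf P:\quad \Phi^*\triangleq\inf_{\mathbf k}\Phi(\mathbf k),\qquad \Phi(\mathbf k)\triangleq\sum_ib_i\big(1-e^{-t(\mathbf k)}\big)^{k_i},\qquad t(\mathbf k)\triangleq\lambda\sum_ia_ik_i .$$

Suppose the segments can be cut into at most $r$ intervals, each having zero key mass or zero non-key mass. Then count 1 on the key-free intervals and count 0 elsewhere gives FPR zero. A greedy scan detects this case in $O(N)$ time, and we exclude it. In all other cases $\Phi^*>0$ (Appendix F.3).

Throughout, $0<\epsilon\le1/4$. Unless bit complexity is specified, arithmetic, rounding, $\exp$ and $\ln$ take unit time.

### 3.2. Solving the Inner Optimization Problem

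The inner problem chooses hash counts for given regions, and is the case $r=N$ of $\mathbf P$. We first describe two obstacles. We then decouple the regions in a way that remains valid when the thresholds are free.

#### 3.2.1. The Limit of the KL Relaxation

If the counts may be arbitrary reals, the inner optimum is $2^{-C-D}$ (OLBF, Theorem 3.1). This suggests maximizing $D$ first and rounding afterwards. The next theorem shows that no rounding rule can bring this approach below ratio 2.

**Theorem 3.1.** *For every $\zeta>0$ and all sufficiently large $C$, there are instances with the following properties.*

*(a) $N=r=2$ and $\Phi^*\ge(2-\zeta)\,2^{-C-D}$.*

*(b) $N=3$, $r=2$, and the KL-maximizing threshold gives FPR at least $(2-\zeta)\Phi^*$ under every choice of integer hash counts.*

#### 3.2.2. Hardness of Exact Optimization

**Theorem 3.2.** *Fix any $m\ge2$ and $n\ge1$. Problem $\mathbf P$ with rational masses is NP-hard, even when $r=N$ and $\ell=O(1)$. Unless $\mathrm P=\mathrm{NP}$, no $(1+\epsilon)$-approximation runs in time polynomial in the input length and $\log(1/\epsilon)$.*

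#### 3.2.3. Discretizing the Fill Level

Define the separable objective
$$F_u(\mathbf k)\triangleq\sum_ib_ie^{-uk_i}.$$
If $t(\mathbf k)\le T(u)$, then $\Phi(\mathbf k)\le F_u(\mathbf k)$. Part (a) below shows that a short list of values of $u$ suffices. Part (b) shows that the load constraint may be slightly violated without adding memory.

**Theorem 3.3.** *Let $\Lambda\ge1$, $\gamma\triangleq\epsilon/\Lambda$ and $U\triangleq\{\epsilon e^{j\gamma}:j\in\mathbb N\}\cap[\epsilon,2]$.*

*(a) Suppose $\varphi\ge e^{-\Lambda}/\epsilon$ and some configuration has FPR at most $\varphi$. Then some $u\in U$ and some configuration $\mathbf k$ satisfy*
$$\max_ik_i\le\lceil\Lambda/u\rceil,\qquad t(\mathbf k)\le T(u),\qquad F_u(\mathbf k)\le e^{3\epsilon}\varphi .$$

*(b) Suppose $0<u\le2$ and $\psi\ge e^{-\Lambda}$. If $t(\mathbf k)\le T(u)+\gamma/4$ and $F_u(\mathbf k)\le\psi$, then $\Phi(\mathbf k)\le e^\epsilon\psi$.*

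### 3.3. Solving the Outer Optimization Problem

In view of Theorem 3.1, we choose the thresholds together with the counts. Take weights $\alpha_i\ge0$, a budget $X_0\in[0,1]$, an integer $K\ge1$, and a nonincreasing function $g:\mathbb N\to(0,1]$. Consider
$$\mathbf Q:\quad\min\ Y(\mathbf k)\triangleq\sum_ib_i\,g(k_i)\qquad\text{subject to}\quad X(\mathbf k)\triangleq\sum_i\alpha_ik_i\le X_0,$$
over configurations in $\{0,\dots,K\}^N$. Let $Y^*$ be its optimum, let $G\triangleq1+\ln(1/g(K))$, and fix a tolerance $\delta\in(0,1]$.

**Compression.** Put $\mu=\delta/(rK)$ and $Z=\lceil2/\mu\rceil+2r$. Cut the segments into *cells* from left to right. Each cell is the longest next interval of $\alpha$-weight at most $\mu$, or a single segment if that segment is already heavier.

Keep the $Z+\lceil Z/\epsilon\rceil$ cells of largest non-key mass, or all cells if there are fewer. The *blocks* are the kept cells and the maximal intervals of unkept cells. Their number is $M=O(rK/(\delta\epsilon))$.

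**Data structure.** Treat each block as one position, adding up its weights and masses. Build a binary tree with $\lceil M/2^s\rceil$ nodes at level $s$, each covering a dyadic interval $I$ of blocks. For an assignment of counts to $I$, define
$$\tilde X_I\triangleq\sum_{i\in I}\Big(\min\{\alpha_ik_i,4\}+\frac{\delta}{6M}\Big),\qquad Y_I\triangleq\sum_{i\in I}b_i\,g(k_i).$$
A node holds a list $\mathcal L_I(c,d)$ for each pair of counts. Its entries are assignments to $I$ that end in $d$, with $c$ regarded as the count just before $I$. A *change* is a position of $I$ whose count differs from the preceding one. Each entry stores its number of changes, its values of $X$, $\tilde X_I$ and $Y_I$, and pointers to its two halves.

**Algorithm 1** Solving the outer optimization problem

1. Compress the segments into blocks.
2. At each leaf, put the assignment $(d)$ in $\mathcal L_I(c,d)$.
3. For $s=1,\dots,\lceil\log_2M\rceil$, set $\theta_s=1/(s(s+1))$. A node with one child inherits its lists. For a node $I$ with children $I_1,I_2$, do the following for every $(c,d)$.
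   - For every count $c'$, concatenate each entry of $\mathcal L_{I_1}(c,c')$ with each entry of $\mathcal L_{I_2}(c',d)$.
   - Group the results by $\lfloor6\ln\tilde X_I/(\delta\theta_s)\rfloor$ and $\lfloor\ln Y_I/(\epsilon\theta_s)\rfloor$. Omit the second index if $I$ has no non-key mass.
   - Retain one entry with the fewest changes from each group.
4. Among root entries with at most $r-1$ changes and $X\le X_0+2\delta$, return one of least $Y$.

**Theorem 3.4.** *Algorithm 1 returns a configuration with $X\le X_0+2\delta$ and $Y\le e^{2\epsilon}Y^*$. Step 1 takes $O(N)$ time and does not depend on $g$ or $X_0$. The other steps take time*
$$O\Big(\frac{rK^4G^2}{\delta^3\epsilon^3}\log^2\frac{rK}{\delta\epsilon}\Big).$$

When $r$ is small, the following dynamic program has a milder dependence on the accuracy. It also treats the load exactly.

**Theorem 3.5.** *Let $\mathcal K\subset\mathbb N$ be finite and $\psi>0$. Call a configuration good if its entries lie in $\mathcal K$ and $Y\le\psi$. In $O(Nr^2|\mathcal K|/\epsilon)$ time, one can either certify that no configuration is good, or return a configuration with $Y\le(1+2\epsilon)\psi$ whose $X$ is at most that of every good configuration.*

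### 3.4. Solving the Overall Optimization Problem

Solving $\mathbf Q$ at each fill level of Theorem 3.3 yields our main result. The notation $\tilde O$ hides a factor $\log^2(2r)$ and powers of $\log(\ell/\epsilon)$.

**Theorem 3.6.** *For every instance of $\mathbf P$, a configuration with*
$$\Phi(\mathbf k)\le(1+\epsilon)\,\Phi^*$$
*can be computed deterministically, without knowing $\ell$, within each of the following bounds:*

*(i) $O(N)+\tilde O(r\,\ell^{10}/\epsilon^{11})$ time;*

*(ii) $\tilde O(Nr^2\ell^2/\epsilon^3)$ time;*

*(iii) a number of bit operations polynomial in $1/\epsilon$ and the input length, when the masses are rational and all numbers, including $m$ and $n$, are written in binary.*

The output uses the same $m$ bits as the optimum and at most $r$ regions. Its guarantee implies both the multiplicative and the additive bound of OLBF's main theorem, measured against the optimum of $\mathbf P$. Taking $r=N$ gives ratio $1+\epsilon$ for weighted BFs. By Theorem 3.2, the error cannot be removed in polynomial time unless $\mathrm P=\mathrm{NP}$.

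The parameter $\ell$ is small in ordinary use: $\Phi^*\ge10^{-6}$ gives $\ell<15$. Still, the exponents in (i) are large, and its interest lies in the dependence on $N$ and $r$.

The guarantee carries over to real-valued thresholds.

**Corollary 3.7.** *Let $\Phi_{\mathbb R}>0$ be the optimum over real thresholds, and let $\Lambda\ge\ln(1/(\epsilon\Phi_{\mathbb R}))$. If every segment has key mass at most $\epsilon^2/(8\lambda r\Lambda^2)$, then $\Phi^*\le e^{5\epsilon}\Phi_{\mathbb R}$.*

For an atomless key distribution, its quantiles provide such segments. No density bound is needed.

## 4. Optimal Learned Bloom Filter Design: the Case of Multiple Backup Filters

Now the regions may be divided into any number of groups $\mathcal G_i$. Group $i$ has its own filter of $m_i$ bits, and $\sum_im_i=m$. As in the analysis of this case in OLBF, we use the large-filter model. The sizes $m_i>0$ are real, $\lambda=n/m$, and
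$$\beta_i=1-\exp\Big(-\frac n{m_i}\sum_{j\in\mathcal G_i}p_jk_j\Big).$$
Let $\Phi_g^*$ be the infimum of $\sum_i\sum_{j\in\mathcal G_i}q_j\beta_i^{k_j}$ over thresholds, groups, sizes and integer counts. Put $\ell_g\triangleq1+\ln(1/\Phi_g^*)$.

**Theorem 4.1.** *A design with FPR at most $(1+\epsilon)\Phi_g^*$ can be computed in $O(N)+\tilde O(r\,\ell_g^9/\epsilon^{10})$ time. The same holds, relative to its own optimum, in the PLBF model, where $x$ bits per key give FPR $2^{-x/c}$ for a constant $c\ge1$.*

For PLBF, this is a worst-case guarantee in time linear in $N$ with no monotonicity assumption.

OLBF proves that the real-valued relaxations for one filter and for several filters have the same value, and infers that additional filters bring no benefit. For integer counts the exact relation is different.

**Theorem 4.2.** *Every instance satisfies $\Phi_g^*\le\Phi^*\le2\Phi_g^*$. The constant 2 cannot be lowered, even for two regions.*

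The upper bound is the rounding-down argument of OLBF, and the new part is its tightness. The extremal instances here and in Theorem 3.1 have very large likelihood ratios, so the loss on a particular data set may be much smaller.

## 5. Conclusion

Optimal LBF design is NP-hard, admits an FPTAS, and can be approximated arbitrarily well in time linear in the number of score segments. The earlier factor of 2 is inherent in selecting thresholds by KL divergence. It is also the worst-case cost of sharing one backup filter. Our results are theoretical, and we report no experiments. Reducing the exponents in Theorem 3.6(i) is a natural next problem.

## Impact Statement

This work concerns the parameters of an existing data structure. We foresee no societal effects beyond those of its current uses.

## References

Anonymous. On optimal learned Bloom filter design. Manuscript submitted to ICML, n.d.

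Bercea, I. O., Houen, J. B. T., and Pagh, R. Daisy Bloom filters. arXiv:2205.14894, 2022.

Bloom, B. H. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7):422–426, 1970.

Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., and Tarjan, R. E. Time bounds for selection. *Journal of Computer and System Sciences*, 7(4):448–461, 1973.

Bruck, J., Gao, J., and Jiang, A. Weighted Bloom filter. In *Proc. ISIT*, 2006.

Dai, Z. and Shrivastava, A. Adaptive learned Bloom filter (Ada-BF): Efficient utilization of the classifier with application to real-time information filtering on the web. In *Proc. NeurIPS*, 2020.

Gawrychowski, P., Markin, L., and Weimann, O. A faster FPTAS for #Knapsack. In *Proc. ICALP*, 2018.

Hassin, R. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1):36–42, 1992.

Ibarra, O. H. and Kim, C. E. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

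Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103, 1972.

Kraska, T., Beutel, A., Chi, E. H., Dean, J., and Polyzotis, N. The case for learned index structures. In *Proc. SIGMOD*, 2018.

Mitzenmacher, M. A model for learned Bloom filters and optimizing by sandwiching. In *Proc. NeurIPS*, 2018.

Papadimitriou, C. H. and Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. In *Proc. FOCS*, 2000.

Sato, A. and Matsui, Y. Fast partitioned learned Bloom filter. In *Proc. NeurIPS*, 2023.

Sato, A. and Matsui, Y. Fast construction of partitioned learned Bloom filter with theoretical guarantees. arXiv:2410.13278, 2024.

Sato, A. and Matsui, Y. Cascaded learned Bloom filter for optimizing model-filter size balance and fast rejection. arXiv:2502.03696, 2025.

Vaidya, K., Knorr, E., Kraska, T., and Mitzenmacher, M. Partitioned learned Bloom filter. In *Proc. ICLR*, 2021.

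Zhong, M., Lu, P., Shen, K., and Seiferas, J. Optimizing data popularity conscious Bloom filters. In *Proc. PODC*, pp. 355–364, 2008.

## A. Proof of Theorem 3.1

Fix a small $\delta>0$. Then fix $\eta\in(0,1/2)$ so small that $\eta\log_2(2/\eta)\le(1-\eta)\delta/2$. For large $C$, define $A$ by $(1-\eta)(1-\delta)+\eta A=C$. Take two segments with
$$p_1=1-\eta,\qquad p_2=\eta,\qquad q_1=\varphi\,p_12^{1-\delta},\qquad q_2=\varphi\,p_22^A,$$
where $\varphi$ makes $q_1+q_2=1$. Then $D=-\log_2\varphi-C$, so $2^{-C-D}=\varphi$.

**(a)** We claim that, for large $C$, every configuration satisfies
$$\Phi\ge q_1=(1-\eta)2^{1-\delta}\varphi.\tag{1}$$
This is clear if $k_1=0$. Suppose instead that $k_1\ge1$ and $\Phi\le2\varphi$. Put $u=T(t(\mathbf k))$, $z_j=uk_j/\ln2$ and $\rho=h(u)/\ln^22\le1$. Then
$$p_1z_1+p_2z_2=C\rho,\qquad\Phi=q_12^{-z_1}+q_22^{-z_2}.$$
From $q_22^{-z_2}\le2\varphi$ we get $z_2\ge A-\log_2(2/\eta)$. Hence
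$$(1-\eta)z_1+C(1-\rho)\le(1-\eta)(1-\delta)+\eta\log_2(2/\eta)\le(1-\eta)(1-\delta/2).$$
Thus $C(1-\rho)\le1$ and $z_1\le1-\delta/2$. Since $k_1\ge1$, the second inequality gives $u\le(1-\delta/2)\ln2$. So $1-\rho$ is at least a positive constant depending only on $\delta$. This contradicts the first inequality for large $C$, which proves (1). Taking $\delta$ and $\eta$ small gives (a).

**(b)** Split a middle segment off the second one, with key mass $a'=\delta/A$ and non-key mass $b'=(2^{2\delta}-1)q_1$. This is possible for large $C$, because $a'\to0$ and $b'/q_2\to0$.

A threshold before the middle segment gives the two regions above, with divergence $D>0$. A threshold after it gives masses $p_1'=p_1+a'$, $q_1'=2^{2\delta}q_1$, $p_2'=p_2-a'$ and $q_2'=q_2-b'$. As $C\to\infty$, their divergence is
$$-\log_2\varphi-p_1'(1+\delta)-p_2'A+o(1)=D+\delta-2\delta(1-\eta)+o(1)<D.$$
So KL maximization selects the first threshold, to which (1) applies.

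With the second threshold, use the counts $1$ and $\lfloor A\rfloor$. For large $C$ we have $p_1'+p_2'A=C-\delta\eta+a'\le C$, so the fill level is at most $1/2$. Therefore
$$\Phi^*\le q_1'/2+q_22^{1-A}=\big((1-\eta)2^\delta+2\eta\big)\varphi.$$
The ratio of (1) to this bound tends to 2 as $\delta,\eta\to0$. ∎

## B. Proof of Theorem 3.2

We reduce from PARTITION, which is NP-complete (Karp, 1972). Given positive integers $s_1,\dots,s_J$ with even sum $S$, it asks whether some subset sums to $S/2$. Constants in this proof may depend on $m$ and $n$.

Let $z=e^{-\lambda}=(1-1/m)^n$ and $\omega(k)=(1-z^k)^k$. In lowest terms, $\omega(k)$ has denominator $m^{nk^2}$, so these values are distinct. Also $\omega(1)<1$ and $\omega(k)\to1$. Hence there are $\kappa\ge1$ and $\zeta>0$ with $\omega(k)\ge\omega(\kappa)+3\zeta$ for all $k\ne\kappa$.

**The instance.** Use segments $0,\dots,J$ and $r=J+1$, with
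$$a_0=1-\sigma,\qquad b_0=1,\qquad a_i=\sigma s_i/S,\qquad b_i=c\,s_i/S\quad(i\ge1).$$
We omit the normalization of the $b_i$ by $1+c$, which does not affect ratios. Put $x=\sum_{i\ge1}s_ik_i/S$. If $k_0=\kappa$, the fill level is $\beta(x)=1-z^{(1-\sigma)\kappa+\sigma x}$.

Fix a positive rational $\sigma\le\min\{1/2,1/\lambda\}$ so small that
$$(1-z^{(1-\sigma)k})^k\ge\omega(\kappa)+2\zeta\ \ (k\ne\kappa),\qquad\beta(\tfrac12)^\kappa+3\lambda\sigma\kappa\le\omega(\kappa)+\zeta.\tag{2}$$
The first condition can be met for all $k$ at once. Its left side is at least $1-kz^{k/2}$, which handles all but finitely many $k$, and continuity handles the rest.

**Choice of $c$.** Define $H_c(x)=\beta(x)^\kappa+c\big(1-x(1-\beta(x))\big)$. Since $\beta'=\lambda\sigma(1-\beta)$,
$$H_c'(x)=(1-\beta(x))\big[\lambda\sigma\kappa\,\beta(x)^{\kappa-1}-c(1-\lambda\sigma x)\big].$$
The bracket increases with slope at least $c\lambda\sigma$, so $H_c'$ changes sign at most once, from negative to positive. The bracket vanishes at $x=1/2$ when $c$ equals
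$$c^*=\frac{\lambda\sigma\kappa\,\beta(1/2)^{\kappa-1}}{1-\lambda\sigma/2}\in(0,2\lambda\sigma\kappa].$$
Integrating gives $H_{c^*}(\frac12\pm\frac1S)\ge H_{c^*}(\frac12)+2\xi/S^2$ for a constant $\xi>0$.

In polynomial time, compute a rational $c$ with $|c-c^*|\le\min\{\xi/S^2,c^*/2\}$. For $x\in[0,1]$, the coefficient of $c$ in $H_c(x)$ lies in $[0,1]$. Together with the sign pattern of $H_c'$, this yields
$$H_c(x)\ge H_c(\tfrac12)+\xi/S^2\qquad\text{for all }x\in\tfrac1S\mathbb N\setminus\{\tfrac12\}.\tag{3}$$

**The gap.** If $k_0\ne\kappa$, then (2) gives $\Phi\ge H_c(\frac12)+\zeta$. If $k_0=\kappa$, then
$$\Phi=H_c(x)+\frac cS\sum_{i\ge1}s_i\big(\beta^{k_i}-1+k_i(1-\beta)\big),\qquad\beta=\beta(x).$$
The expression in parentheses is zero for $k_i\le1$ and at least $(1-\beta)^2$ for $k_i\ge2$.

Say that $\mathbf k$ *encodes a partition* if $k_0=\kappa$, all other counts are 0 or 1, and $x=1/2$. Such a configuration has $\Phi=H_c(\frac12)=\Theta(1)$. By (3) and the last display, every other configuration has $\Phi\ge H_c(\frac12)+\Omega(S^{-2})$.

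Hence $\ell=O(1)$. Moreover, for a suitable $\epsilon=\Theta(S^{-2})$, a $(1+\epsilon)$-approximate configuration encodes a partition exactly when one exists. ∎

## C. Proof of Theorem 3.3

Suppose $F_u(\mathbf k)\le\psi$, $\psi\ge e^{-\Lambda}$ and $e^{-\gamma}\le\theta\le1$. Jensen's inequality and $F_u\le1$ give
$$F_{\theta u}(\mathbf k)\le F_u(\mathbf k)^\theta\le F_u(\mathbf k)^{1-\gamma}\le\psi^{1-\gamma}\le e^\epsilon\psi.\tag{4}$$

**(a)** Let $\Phi(\mathbf k^0)\le\varphi$. Each modification below applies one function to all entries, so it creates no new runs.

We first find $u\in[\epsilon,2]$ and $\mathbf k$ with
$$\max_ik_i\le\lceil\Lambda/u\rceil,\qquad t(\mathbf k)\le T(u),\qquad F_u(\mathbf k)\le e^\epsilon\varphi+e^{-\Lambda}\le e^{2\epsilon}\varphi.\tag{5}$$
If $t(\mathbf k^0)=0$, take $u=1$ and replace each nonzero count by $\lceil\Lambda\rceil$. The load stays zero, and (5) holds.

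Otherwise let $u_0=T(t(\mathbf k^0))$, so that $F_{u_0}(\mathbf k^0)=\Phi(\mathbf k^0)$. Set
$$u=\begin{cases}\epsilon&u_0<\epsilon,\\ u_0&\epsilon\le u_0\le2,\\ u_0/\lfloor u_0\rfloor&u_0>2,\end{cases}\qquad k_i=\Big\lfloor\frac{u_0}u\,k_i^0\Big\rfloor .$$
In each case $u\in[\epsilon,2]$ lies between $u_0$ and $\ln2$. Hence
$$t(\mathbf k)\le h(u_0)/u\le h(u)/u=T(u).$$
In the last two cases $uk_i=u_0k_i^0$, and in the first $uk_i\ge u_0k_i^0-\epsilon$. Thus $F_u(\mathbf k)\le e^\epsilon\varphi$. Capping the counts at $\lceil\Lambda/u\rceil$ does not increase the load and adds at most $e^{-\Lambda}$ to $F_u$. This gives (5).

Finally, round $u$ down to $U$. The first two conditions of (5) persist, and (4) bounds the new objective by $e^{3\epsilon}\varphi$.

**(b)** For $0<v\le2$ we have $-vT'(v)=v/(e^v-1)\ge2/(e^2-1)>1/4$. Therefore
$$T(ue^{-\gamma})\ge T(u)+\gamma/4\ge t(\mathbf k).$$
So $\Phi(\mathbf k)\le F_{ue^{-\gamma}}(\mathbf k)$, and (4) completes the proof. ∎

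## D. Proof of Theorem 3.4

**Lemma D.1.** *For every configuration $\mathbf k\in\{0,\dots,K\}^N$ with $X(\mathbf k)\le1$, there is a configuration $\mathbf k'\in\{0,\dots,K\}^N$, constant on blocks, with $X(\mathbf k')\le X(\mathbf k)+\delta$ and $Y(\mathbf k')\le(1+\epsilon)Y(\mathbf k)$.*

*Proof.* Call a cell *touched* if $\mathbf k$ is nonzero somewhere on it. We first show that at most $Z$ cells are touched.

The vector $\mathbf k$ is nonconstant on at most $r-1$ cells. Every other touched cell lies inside a nonzero run. Two consecutive cells weigh more than $\mu$ together, so a nonzero run containing $c$ whole cells contributes at least $(c-1)\mu/2$ to $X$. The nonzero runs therefore contain at most $2/\mu+r$ whole cells in total, which proves the bound.

Define $\mathbf k'$ as the maximum of $\mathbf k$ on each kept cell, and as its minimum on each other block. Replacing an interval by one of its own values does not increase the number of runs.

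Taking maxima does not increase $Y$. It alters at most $r-1$ cells. Each of these has more than one segment, and hence weight at most $\mu$. So $X$ grows by at most $rK\mu=\delta$.

Taking minima does not increase $X$, and it alters only touched unkept cells. Suppose that an unkept cell exists, and let $b^\circ$ be the least non-key mass of a kept cell. Then $Y$ grows by at most $Zb^\circ g(0)$. At least $Z/\epsilon$ kept cells are untouched, so $Y(\mathbf k)\ge Zb^\circ g(0)/\epsilon$. ∎

**Lemma D.2.** *Let $I$ be a node at level $s$, and put $\sigma_s=\theta_1+\dots+\theta_s<1$. For every preceding count $c$ and every assignment to $I$ ending in $d$, the list $\mathcal L_I(c,d)$ contains an entry with no more changes, whose $\tilde X_I$ and $Y_I$ are larger by factors of at most $e^{\delta\sigma_s/6}$ and $e^{\epsilon\sigma_s}$, respectively.*

*Proof.* We use induction on $s$. Leaves and nodes with one child are immediate. Otherwise, split the assignment between the two children, and let $c'$ be the last count of its left half. Replace each half by the entry that induction provides in $\mathcal L_{I_1}(c,c')$ or $\mathcal L_{I_2}(c',d)$.

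Changes, $\tilde X$ and $Y$ are additive, so the concatenation satisfies the claim with $\sigma_{s-1}$. The entry retained from its group has no more changes, and loses further factors of at most $e^{\delta\theta_s/6}$ and $e^{\epsilon\theta_s}$. ∎

**Correctness.** Apply Lemma D.1 to an optimal solution of $\mathbf Q$. This gives $\mathbf k'$ with $X(\mathbf k')\le X_0+\delta\le2$. Apply Lemma D.2 at the root with $c=k_1'$. The resulting entry $\mathbf k''$ has at most $r-1$ changes and $Y(\mathbf k'')\le e^{2\epsilon}Y^*$. Moreover,
$$\tilde X(\mathbf k'')\le e^{\delta/6}\big(X(\mathbf k')+\delta/6\big)\le X(\mathbf k')+\delta<4.$$
So no term of $\tilde X(\mathbf k'')$ reaches the cap 4, and $X(\mathbf k'')\le\tilde X(\mathbf k'')\le X_0+2\delta$. Hence $\mathbf k''$ is eligible in Step 4. Every eligible entry has at most $r$ runs, so the output is as claimed.

**Running time.** Step 1 consists of scans and one linear-time selection (Blum et al., 1973).

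At a node $I$, the value $\tilde X_I$ lies between $|I|\delta/(6M)$ and $5|I|$. The value $Y_I$ lies between $g(K)\sum_{i\in I}b_i$ and $\sum_{i\in I}b_i$. A list at level $s\ge1$ therefore has $O(s^4L)$ groups, where $L=G\ln(30M/\delta)/(\delta\epsilon)$. Storing the groups in arrays, the total work is
$$O\Big(\sum_{s\ge0}\frac M{2^s}K^3(s+1)^8L^2\Big)=O(MK^3L^2).$$
Substituting $M=O(rK/(\delta\epsilon))$ gives the stated bound. ∎

## E. Proof of Theorem 3.5

Put $\Delta=\epsilon\psi/r$ and $B_i=b_1+\dots+b_i$. Define the nonnegative integers
$$c_i(k)=\lfloor g(k)B_i/\Delta\rfloor-\lfloor g(k)B_{i-1}/\Delta\rfloor.$$
These costs telescope along each run. Every configuration therefore satisfies
$$\Big|\Delta\sum_ic_i(k_i)-Y(\mathbf k)\Big|\le r\Delta=\epsilon\psi.\tag{6}$$

Let $V(i,j,k,z)$ be the least $X$ of an assignment from $\mathcal K$ to the first $i$ segments that has at most $j$ runs, last count $k$, and total integer cost $z$. The values for $i=1$ are immediate, and infeasible states have value $\infty$. For $i\ge2$, with $z'=z-c_i(k)$,
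$$V(i,j,k,z)=\alpha_ik+\min\Big\{V(i-1,j,k,z'),\ \min_{k'\in\mathcal K}V(i-1,j-1,k',z')\Big\}.$$
Compute all states with $j\le r$ and $z\le r/\epsilon+r$. The inner minimum is shared by all $k$, so this takes $O(Nr^2|\mathcal K|/\epsilon)$ time.

Return a configuration attaining the least finite value with $i=N$, if there is one. By (6), every good configuration is represented in the table, and every represented configuration has $Y\le(1+2\epsilon)\psi$. ∎

## F. Proof of Theorem 3.6

In each part we obtain ratio $e^{O(\epsilon)}$. Dividing $\epsilon$ by an absolute constant then gives $1+\epsilon$.

### F.1. Bound (i)

A *round* with parameter $\Lambda\ge1$ sets
$$K=\lceil\Lambda/\epsilon\rceil,\qquad\alpha_i=\frac{\lambda a_i}{T(\epsilon)},\qquad\delta=\frac{\gamma}{8T(\epsilon)}.$$
It compresses the instance once. For each $u\in U$, it then runs the rest of Algorithm 1 with $X_0=T(u)/T(\epsilon)\le1$ and $g(k)=\max\{e^{-uk},e^{-\Lambda}\}$. It returns the output of least FPR.

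**Guarantee of a round.** Let $\varphi=e^\epsilon\max\{\Phi^*,e^{-\Lambda}/\epsilon\}$, and take $u$ from Theorem 3.3(a). Since $F_u\le Y\le F_u+e^{-\Lambda}$, we have $Y^*\le e^{4\epsilon}\varphi$. By Theorem 3.4, the output for this $u$ has $t\le T(u)+\gamma/4$ and $F_u\le e^{6\epsilon}\varphi$. Theorem 3.3(b) now gives
$$\Phi(\mathbf k)\le e^{8\epsilon}\max\{\Phi^*,e^{-\Lambda}/\epsilon\}.\tag{7}$$

**Cost of a round.** We have $G=O(\Lambda)$, $T(\epsilon)=O(\log(1/\epsilon))$ and $|U|=O((\Lambda/\epsilon)\log(1/\epsilon))$. Apart from compression, a round therefore costs $\tilde O(r\Lambda^{10}/\epsilon^{11})$.

**Searching for $\Lambda$.** We run rounds with $\Lambda=1,2,4,\dots$. To avoid scanning all $N$ segments each time, let $M(\Lambda)=2(Z+\lceil Z/\epsilon\rceil)+1$ be the upper bound on the number of blocks in round $\Lambda$. Let $\Lambda_0$ be the largest power of two with $\Lambda_0M(\Lambda_0)\le N$, or $0$ if there is none.

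If $\Lambda_0>0$, compress once with parameter $\Lambda_0$, and run all rounds with $\Lambda\le\Lambda_0$ on the compressed instance. By (7), that instance has optimum at most $e^{8\epsilon}\max\{\Phi^*,e^{-\Lambda_0}/\epsilon\}$. Later rounds use the original instance. Every round therefore returns
$$\Phi(\mathbf k)\le e^{16\epsilon}\max\{\Phi^*,e^{-\Lambda}/\epsilon\}.$$

Stop as soon as $\Phi(\mathbf k)>e^{16\epsilon-\Lambda}/\epsilon$. The maximum above must then equal $\Phi^*$, so $\Phi(\mathbf k)\le e^{16\epsilon}\Phi^*$. Since $\Phi(\mathbf k)\ge\Phi^*$, the search stops with $\Lambda=O(\ell+\log(1/\epsilon))$.

The compressions with $\Lambda\le\Lambda_0$ cost $O(N+\Lambda_0M(\Lambda_0))=O(N)$ in total. In later rounds $N<\Lambda M(\Lambda)$, so compression is absorbed by the bound on the remaining work. Summing over the rounds proves (i).

### F.2. Bound (ii)

For $W\in\epsilon\mathbb N$, define a *test* as follows. Put $\varphi=e^{-W}$, $\Lambda=W+\ln(1/\epsilon)$ and $\psi=e^{7\epsilon}\varphi$. The *candidates* are the pairs $(u,\mathcal K)$ with $u\in U$ and $\mathcal K=\{0,\dots,\lceil\Lambda/u\rceil\}$. For each candidate, apply Theorem 3.5 with $X=t$ and $Y=F_u$. Accept if some output satisfies $t(\mathbf k)\le T(u)$.

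An accepted output has $\Phi(\mathbf k)\le e^{9\epsilon-W}$. By Theorem 3.3(a), the test accepts whenever $\Phi^*<e^{-W}$. We regard $W=0$ as accepted, with $\mathbf k=\mathbf 0$.

Doubling followed by bisection finds an accepted $W$ for which $W+\epsilon$ is rejected. This does not require the test to be monotone. It uses $O(\log(\ell/\epsilon))$ tests, all with $W=O(\ell)$. The rejection gives $\Phi^*\ge e^{-W-\epsilon}$, so $\Phi(\mathbf k)\le e^{10\epsilon}\Phi^*$.

Finally, $\sum_{u\in U}(\Lambda/u+2)=O(\Lambda^2/\epsilon^2)$. One test thus takes $O(Nr^2\Lambda^2/\epsilon^3)$ time, which proves (ii).

### F.3. Bound (iii)

Let $a_{\min}$ and $b_{\min}$ be the least positive masses. By the exclusion in Section 3.1, every configuration has a run with positive key mass and positive non-key mass. If its count $k$ is zero, then $\Phi\ge b_{\min}$. Otherwise, with $u=T(t(\mathbf k))$, we have $uk\le h(u)/(\lambda a_{\min})$. Hence
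$$\Phi^*\ge b_{\min}\,e^{-1/(\lambda a_{\min})}>0.$$
So $\log\ell$, and with it the number of tests, is polynomial. However, $\ell$ itself may be exponential, so we need fewer candidates when $\Lambda$ is large.

Put $R=1+\ln(1/(\epsilon b_{\min}))$, and let $c_0$ be a large absolute constant. If $\Lambda\le c_0R/\epsilon$, the test of Section F.2 is already polynomial. Assume from now on that $\Lambda>c_0R/\epsilon$.

**New candidates.** Let $\rho=\epsilon/(6(R+2))$ and $\mathcal V=\{e^{j\rho}\ln2:j\in\mathbb Z\}\cap[\epsilon,2]$. For each $v\in\mathcal V$ and each $w'\in\epsilon\mathbb Z\cap[\Lambda-3\epsilon,\Lambda+2]$, form the candidate $(u',\mathcal K')$ with
$$K'=\lceil w'/v\rceil,\qquad u'=w'/K',\qquad\mathcal K'=\{0\}\cup\{K'-d:d\in\mathbb N,\ d\le(R+2)/\epsilon\}.$$
The numbers $K'-d$ are positive when $c_0$ is large. The number of candidates and the size of each $\mathcal K'$ are polynomial in $R/\epsilon$.

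Suppose $\Phi^*<\varphi$. We must find a candidate and a configuration $\mathbf k'$ with entries in $\mathcal K'$ such that $t(\mathbf k')\le T(u')$ and $F_{u'}(\mathbf k')\le\psi$.

**The counts lie in a short window.** Take $(u,\mathbf k)$ from Theorem 3.3(a). If $b_i>0$, then $b_ie^{-uk_i}\le e^{1-W}$, so $uk_i\ge\Lambda-R$. Replace every count below $(\Lambda-R)/u$ by zero. This preserves $F_u$ and increases neither the load nor the number of runs.

Put $K=\lceil\Lambda/u\rceil$ and $w=uK\in[\Lambda,\Lambda+2]$. Every nonzero count now has the form $k_i=K-d_i$ with $0\le ud_i\le R+2$.

**Choosing the candidate.** Choose $w'\in\epsilon\mathbb Z\cap[w-3\epsilon,w-2\epsilon]$. Moving from $u$ toward $\ln2$, let $v$ be the first point of $\mathcal V$ with $|\ln(v/u)|\ge\rho$, or $\ln2$ if that is reached first. Then
$$|\ln(v/u)|\le2\rho,\qquad0\le\ln(v/u')\le v/w'\le2/(\Lambda-1)\le\rho.$$
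If $v\ne\ln2$, then $v$ is at logarithmic distance at least $\rho$ from both $u$ and $\ln2$. So $u'$ lies between them, and $h(u')\ge h(u)$. If $v=\ln2$, then $h(u')\ge(1-O(\Lambda^{-2}))h(\ln2)$, because $h'(\ln2)=0$. For large $c_0$, both cases give
$$h(u')\ge\Big(1-\frac\epsilon{\Lambda+2}\Big)h(u).\tag{8}$$

**The new configuration.** Replace each nonzero count $K-d_i$ by $k_i'=K'-d_i\in\mathcal K'$, and keep the zeros. Since $|u'-u|\le6\rho u$, we have $|u'-u|d_i\le\epsilon$. Every nonzero count therefore satisfies
$$uk_i-4\epsilon\le u'k_i'\le uk_i-\epsilon\le\Big(1-\frac\epsilon{\Lambda+2}\Big)uk_i.$$
The left inequality gives $F_{u'}(\mathbf k')\le e^{7\epsilon}\varphi=\psi$. The right inequalities, $u\,t(\mathbf k)\le h(u)$ and (8) give $u't(\mathbf k')\le h(u')$. That is, $t(\mathbf k')\le T(u')$, as required.

**Precision.** All counts have polynomial bit length. The dynamic program can minimize the rational number $\sum_ia_ik_i$ exactly. Each integer part used to define a candidate can be narrowed to two adjacent values, and we try both.

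For the new candidates, forbid count zero on segments with $b_i>0$. The configuration $\mathbf k'$ respects this restriction. Every ratio $e^{-uk}/\psi$ that is still needed then has a polynomially bounded logarithm. It can be replaced by a rational underestimate of polynomial length that is accurate to a factor $e^\epsilon$. The proof of Theorem 3.5 does not use monotonicity of $g$, so it applies to these values.

Finally, perform the comparison of $t(\mathbf k)$ with $T(u)$ approximately. Accept whenever $t(\mathbf k)\le T(u)$, and never when $t(\mathbf k)>T(u)+\gamma/4$. This needs polynomially many bits and costs a factor $e^\epsilon$ by Theorem 3.3(b). The ratio remains $e^{O(\epsilon)}$, which proves (iii). ∎

## G. Proof of Corollary 3.7

Take a design with real thresholds and FPR at most $\varphi=e^\epsilon\Phi_{\mathbb R}$. Refine the segments at its thresholds, and apply Theorem 3.3(a) to the refined instance. The resulting counts are at most $2\Lambda/\epsilon$.

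These counts are nonconstant on at most $r-1$ original segments. Replace them by their maximum on each such segment. This increases neither $F_u$ nor the number of runs. The load grows by at most
$$r\lambda\cdot\frac{\epsilon^2}{8\lambda r\Lambda^2}\cdot\frac{2\Lambda}\epsilon=\frac\gamma4.$$
Theorem 3.3(b) bounds the FPR by $e^{4\epsilon}\varphi=e^{5\epsilon}\Phi_{\mathbb R}$. ∎

## H. Proof of Theorem 4.1

For $x>0$, let $f(x)=\min_{k\in\mathbb N}(1-e^{-k/x})^k$, and put $f(0)=1$. This is the best FPR of a filter with $x$ bits per key.

**Lemma H.1.** *The function $f$ is nonincreasing, $\ln f$ is 1-Lipschitz, and*
$$e^{-x\ln^22}\le f(x)\le2e^{-x\ln^22}.\tag{9}$$
*Moreover,*
$$\Phi_g^*=\inf\Big\{\sum_ib_if(x_i):\ \mathbf x\ge0\text{ has at most }r\text{ runs},\ \sum_ia_ix_i\le m/n\Big\}.\tag{10}$$

*Proof.* We have
$$-\ln f(x)=\max_{k\ge1}kT(k/x)=x\max_{k\ge1}h(k/x).$$
This gives the lower bound in (9). It also shows that an optimal $k$ is adjacent to $x\ln2$, so $f$ can be evaluated in constant time. The count $\lfloor x\ln2\rfloor$ has fill level at most $1/2$, which gives the upper bound.

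Each function $x\mapsto kT(k/x)$ tends to zero at $x=0$. Its derivative is $v^2/(e^v-1)\in[0,1]$, where $v=k/x$. This proves monotonicity and the Lipschitz bound.

For (10), consider a design, and let $t_i$ be the load of filter $i$. If $t_i>0$, put $x_j=k_j/t_i$ for $j\in\mathcal G_i$. Then $f(x_j)\le\beta_i^{k_j}$ and $\sum_{j\in\mathcal G_i}p_jx_j=m_i/n$. If $t_i=0$, put $x_j=0$ when $k_j=0$. The other regions of such a group contain no keys, so we may let $x_j\to\infty$ at no cost. Thus the right side of (10) is at most $\Phi_g^*$.

Conversely, given $\mathbf x$, assign each run with $p_jx_j>0$ its own filter of $np_jx_j$ bits and the optimal count. Add any unused memory to one filter, creating it if necessary. Attach the remaining runs to that filter, with count zero if $x_j=0$, and with a sufficiently large count otherwise. They add no load, so the FPR is at most $\sum_ib_if(x_i)$. ∎

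We now define a round for problem (10). Set
$$K=\lceil3(\Lambda+1)/\epsilon\rceil,\quad g(k)=f(\epsilon k),\quad\alpha_i=\epsilon na_i/m,\quad X_0=1,\quad\delta=1/(2K).$$
By (9), $g(K)\le e^{-\Lambda}$ and $G=O(\Lambda)$.

Let $\varphi=e^\epsilon\max\{\Phi_g^*,e^{-\Lambda}/\epsilon\}$, and take a feasible $\mathbf x$ of value at most $\varphi$. The vector $k_i=\min\{\lfloor x_i/\epsilon\rfloor,K\}$ is feasible for $\mathbf Q$. Hence $Y^*\le e^\epsilon\varphi+e^{-\Lambda}\le e^{2\epsilon}\varphi$.

Algorithm 1 returns $\mathbf k'$ with $X\le1+2\delta$ and $Y\le e^{4\epsilon}\varphi$. Put $x_i'=\epsilon k_i'/(1+2\delta)$. This vector is feasible in (10), and $\epsilon k_i'-x_i'\le2\delta\epsilon K=\epsilon$. Its value is therefore at most $e^{5\epsilon}\varphi$.

The round thus satisfies (7) with $\Phi_g^*$ in place of $\Phi^*$. Apart from compression, it costs $\tilde O(r\Lambda^9/\epsilon^{10})$. The search in Section F.1 now gives the first claim.

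The PLBF problem is (10) with $f(x)=2^{-x/c}$. Here too $\ln f$ is 1-Lipschitz, and the same proof applies with $K=\lceil3c(\Lambda+1)/\epsilon\rceil$. ∎

## I. Proof of Theorem 4.2

A single group is allowed, so $\Phi_g^*\le\Phi^*$.

Given a feasible $\mathbf x$ in (10), use one filter with $k_i=\lfloor x_i\ln2\rfloor$. Its load is at most $\ln2$. By (9),
$$\Phi(\mathbf k)\le\sum_ib_i2^{-k_i}\le2\sum_ib_ie^{-x_i\ln^22}\le2\sum_ib_if(x_i).$$
Hence $\Phi^*\le2\Phi_g^*$.

For tightness, take the two-segment instance of Appendix A with $\lambda=n/m$. Set $x_1=(1-\delta)/\ln2$ and $x_2=A/\ln2$. Then $p_1x_1+p_2x_2=C/\ln2=m/n$. Using one hash function in the first filter, and (9) for the second, gives
$$\Phi_g^*\le\Big(2^{1-\delta}\big(1-2^{-1/(1-\delta)}\big)+2\eta\Big)\varphi.$$
The coefficient of $\varphi$ tends to 1 as $\delta,\eta\to0$. By (1), $\Phi^*\ge(1-\eta)2^{1-\delta}\varphi$ for large $C$. So $\Phi^*/\Phi_g^*$ comes arbitrarily close to 2. ∎
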